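\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{The Multiple Access Wiretap Channel with Noiseless Feedback: Separation for Physically Degraded Eavesdroppers and Capacity for a Class of Linear Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a multiple access wiretap channel (MAC-WT), noiseless feedback lets the transmitters cooperate, and it also supplies secret keys. We show that these two uses separate on every finite-alphabet MAC-WT with a physically degraded eavesdropper, for any number of transmitters. The secrecy capacity region is obtained from the ordinary feedback capacity regions under input type constraints by imposing one explicit sum-rate inequality. This is an exact reduction rather than a single-letter formula, since the ordinary regions are unknown in general. The cooperation cannot be restricted to decode-and-forward: on a family of two-user degraded channels the secrecy sum capacity lies between $n-\log n$ and $n$, while the hybrid bound of Dai and Ma gives at most $6\log n+4$. We then study the $K$-user finite-field adder channel with a linear eavesdropper. If the observations of the receiver and the eavesdropper together determine the inputs, the secrecy capacity region is an explicit polytope, and it is achieved with zero error and perfect secrecy. In a binary example with an odd number $K\geq3$ of users, feedback raises the secrecy sum capacity from $0$ to exactly $K/(2K-1)$.
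\end{abstract}

\begin{IEEEkeywords}
Multiple-access wiretap channel, noiseless feedback, secrecy capacity region, separation.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK} determined how fast one transmitter can communicate secretly over a noisy channel. Ahlswede and Cai \cite{AC} added a secure link that returns the receiver's output to the transmitter. They hashed the output of each block into a key for the next block. When the input $X$, the output $Y$ and the eavesdropper's observation $Z$ form a Markov chain $X\to Y\to Z$, this achieves the secrecy capacity
\begin{equation}\label{ac}
\max_{p(x)}\min\{I(X;Y),\ I(X;Y)-I(X;Z)+H(Y|X,Z)\}.
\end{equation}
Other kinds of feedback on the wiretap channel are studied in \cite{AFJK,BPS,CPFD}.

With several transmitters, feedback has a second use. Gaarder and Wolf \cite{GW} found that it can enlarge the capacity region of a multiple access channel (MAC), because the transmitters learn to cooperate. In the decode-and-forward (DF) scheme of Cover and Leung \cite{CL}, each transmitter decodes the other's message. This is optimal for a class of channels found by Willems \cite{Wi82}, but not in general \cite{Oz,BL,VP}. Kramer \cite{Kr} gave a multi-letter description of the feedback capacity region. No single-letter description is known.

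The multiple access wiretap channel (MAC-WT) was studied without feedback in \cite{TY,XU}, and Tang et al.\ \cite{Tang} introduced DF cooperation into it. Dai and Ma \cite{DM} combined the two uses of noiseless feedback. Let $X=(X_1,X_2)$ and $X_1\to U\to X_2$, and put $I_1=I(X_1;Y|X_2,U)$, $I_2=I(X_2;Y|X_1,U)$ and $\mu=\min\{I(X;Y),I_1+I_2\}$. Their hybrid inner bound consists of the rate pairs with
\begin{equation}\label{hyb}
R_1\leq I_1,\quad R_2\leq I_2,\quad R_1+R_2\leq\min\{\mu,\ \mu-I(X;Z)+H(Y|X,Z)\}.
\end{equation}
They also proved the Sato-type outer bound $R_1+R_2\leq\max_{p(x)}H(Y|Z)$. These bounds need not meet, even for a degraded eavesdropper. Later work \cite{DLLMS} found the secrecy capacity regions of some Gaussian models with feedback, in which secrecy costs no rate.

The form of (\ref{hyb}) suggests a general recipe: take a feedback code designed for reliability alone, and harvest a key from its outputs. It is not clear that this recipe is optimal. Cooperation makes successive outputs dependent, and the eavesdropper's uncertainty about a dependent sequence is a multi-letter quantity. One might therefore expect that the code has to be designed jointly with the key. This paper gives three results on this question, all for finite alphabets.

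First, the recipe is optimal for every physically degraded MAC-WT, with any number of transmitters (Theorem \ref{T3}). Formula (\ref{hyb}) becomes exact once time sharing is allowed and the Cover--Leung rates are replaced by the rates of an arbitrary feedback code. Only the rates and the input type of that code matter. The main step is to run many copies of a code and to sort their channel uses according to the past feedback.

Second, the replacement is essential. On a family of two-user degraded channels, the bound (\ref{hyb}) falls short of the secrecy sum capacity by an unbounded factor (Theorem \ref{T6}). Without secrecy, DF never loses more than a factor of two with two users.

Third, we find the secrecy capacity region of the $K$-user finite-field adder channel against every linear eavesdropper for which $(Y,Z)$ determines the inputs (Theorem \ref{T4}). For $K\geq2$ such an eavesdropper is not degraded. The feedback is used here in a further way. Each transmitter computes from it a piece of what the eavesdropper already knows, and sends that piece in the clear.

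The proofs use several known ideas. Key chaining is from \cite{AC}, privacy amplification from \cite{BBCM,Re}, and the treatment of feedback strategies as channel inputs from \cite{Kr}. Grouping channel uses by a commonly known state is familiar from fading channels \cite{GV}. Theorem \ref{T6} reuses correlated past inputs without decoding them, as do \cite{Oz,VP}. The benefit of sending data that the eavesdropper already has appears, for erasure channels, in \cite{CPFD}. The converse of Theorem \ref{T4} accounts for jamming in the spirit of \cite{XU}, and adapts the doubling arguments of \cite{GN,LN,GGMT}.

Section \ref{secII} gives the model and the main theorems, Section \ref{secIII} gives three examples, and Section \ref{secIV} concludes. The longer proofs are in the appendices.

\section{Model description and the main results}\label{secII}

\emph{Basic notations:} All channel alphabets are finite, and logarithms are binary unless stated otherwise. We write $X=(X_1,\dots,X_K)$ for the tuple of inputs and $Y^i$ for the first $i$ outputs. Rate vectors are nonnegative, inequalities between them hold in each coordinate, and $R_\Sigma=\sum_kR_k$. Total variation distance is denoted by $\|\cdot\|$.

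\emph{Definitions of the model:} The channel $P_{YZ|X}$ is memoryless. It is \emph{physically degraded} if $P_{YZ|X}=P_{Y|X}P_{Z|Y}$. Transmitter $k$ has a uniform message $W_k$ and private randomness $\Omega_k$, and all of these are independent. At time $i$ it sends
\begin{equation}
X_{k,i}=f_{k,i}(W_k,\Omega_k,Y^{i-1}),\qquad 1\leq i\leq N.
\end{equation}
We write $X(i)$ for the tuple sent at time $i$, and $X^i=(X(1),\dots,X(i))$. The receiver estimates $W=(W_1,\dots,W_K)$ from $Y^N$. The eavesdropper sees only $Z^N$.

A vector $R$ is achievable with weak secrecy if some sequence of codes with $N\to\infty$ has vanishing average error probability and satisfies
\begin{equation}\label{def}
H(W_k)\geq NR_k-o(N)\ \text{ for all }k,\qquad H(W|Z^N)\geq NR_\Sigma-o(N).
\end{equation}
These vectors form the secrecy capacity region $\mathcal C_s$, which is closed. The codes have \emph{strong secrecy} if $\max_w\|P_{Z^N|W=w}-Q_N\|\to0$ for some distributions $Q_N$, and \emph{perfect secrecy} if $Z^N$ is independent of $W$. Either property gives $I(W;Z^N)=o(N)$. Our converses assume only (\ref{def}).

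\emph{Ordinary feedback codes:} An ordinary code is a deterministic feedback code for the main channel $P_{Y|X}$, with independent uniform messages $M_k\in\{0,1\}^{n_k}$ and no secrecy requirement. Let $\mathcal F$ be the capacity region for such codes.

Let $\pi$ be a distribution of $(V,X)$, where $V$ is a label from any finite set. We write $\rho\in\mathcal F(\pi)$ if there are ordinary codes with $N\to\infty$, and nonrandom label sequences $v^N$, such that
\begin{itemize}
\item $n_k/N\to\rho_k$ for all $k$, and the average error probability vanishes;
\item the joint type of $(v^N,X^N)$ converges to $\pi$ in probability.
\end{itemize}
Thus $\mathcal F(\pi)$ is the feedback capacity region under a type constraint with time sharing. Its definition does not involve the eavesdropper. Single-letter quantities below are computed from $\pi(v,x)P_{YZ|X}(y,z|x)$. We call $(\pi,\rho)$ a \emph{tight pair} if $\rho\in\mathcal F(\pi)$ and $\rho_\Sigma=I(X;Y|V)$.

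\begin{theorem}\label{T1}
For every MAC-WT with noiseless feedback, every $\pi$ and every $\rho\in\mathcal F(\pi)$, all $R$ with
\begin{equation}\label{inner}
R\leq\rho,\qquad R_\Sigma\leq\rho_\Sigma-I(X;Z|V)+H(Y|X,Z)
\end{equation}
are achievable with strong secrecy.
\end{theorem}
\begin{IEEEproof}
The ordinary code carries encrypted messages, and a hash of its output is the key for the next block. See Appendix \ref{appA}.
\end{IEEEproof}

\begin{theorem}\label{T2}
For every MAC-WT with noiseless feedback, $\mathcal C_s$ lies in the closure of the set of $R$ such that
\begin{equation}\label{outer}
R\leq\rho,\qquad R_\Sigma\leq H(Y|Z,V)
\end{equation}
for some tight pair $(\pi,\rho)$.
\end{theorem}
\begin{IEEEproof}
There are three steps.
\begin{itemize}
\item The sum rate of a secure code is essentially at most $H(Y|Z,V)$, where $V$ consists of a random time and the feedback before that time.
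\item An outer code over many copies of the secure code converts the private randomness into message rate. This gives an ordinary code of sum rate $I(X;Y|V)$.
\item In that code $V$ is random, so it is not yet a time-sharing label. However, all legitimate terminals know it. They can reserve a fixed stretch of time for each value of $V$, and advance each copy in the stretch that matches its history.
\end{itemize}
The details are in Appendix \ref{appB}.
\end{IEEEproof}

\begin{theorem}\label{T3}
For every physically degraded MAC-WT with noiseless feedback,
\begin{equation}\label{sep}
\mathcal C_s=\mathrm{cl}\bigcup_{\pi}\ \bigcup_{\rho\in\mathcal F(\pi)}\big\{R:\ R\leq\rho,\ \ R_\Sigma\leq\rho_\Sigma-I(X;Z|V)+H(Y|X,Z)\big\}.
\end{equation}
This region also equals the outer bound of Theorem \ref{T2}, and it is the same under weak and strong secrecy.
\end{theorem}
\begin{IEEEproof}
Since $V\to X\to(Y,Z)$, we have
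\begin{equation}\label{id}
H(Y|Z,V)=I(X;Y|V)-I(X;Z|V)+H(Y|X,Z)+I(X;Z|Y,V).
\end{equation}
The last term is zero for a physically degraded channel. Hence (\ref{inner}) and (\ref{outer}) coincide for every tight pair, and the claim follows from Theorems \ref{T1} and \ref{T2}.
\end{IEEEproof}

\begin{remark}
A Cover--Leung code with constant $V$ turns (\ref{inner}) into (\ref{hyb}). Any other feedback code can be inserted in the same way, with no further equivocation analysis. Theorem \ref{T3} shows that the ordinary coding problem is the only obstacle in the degraded case. It does not evaluate $\mathcal F(\pi)$, and it gives no bound on the alphabet of $V$. For a non-degraded channel, (\ref{id}) shows that the two sum-rate bounds differ by $I(X;Z|Y,V)$ at each tight pair.
\end{remark}

We now turn to a class of non-degraded channels. Let $p$ be a prime and $\sG=\mathbb F_p^m$. The \emph{linear adder MAC-WT} has inputs $X_k\in\sG$ and outputs
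\begin{equation}\label{lin}
Y=X_1+\dots+X_K,\qquad Z=\Phi X,
\end{equation}
where $\Phi$ is any linear map on $\sG^K$. After relabeling, this covers extension fields and invertible gain matrices at the receiver. For this channel, rates and entropies are measured in units of $\log p$.

Let $\sN=\ker\Phi$. A \emph{configuration} is a pair of subspaces $\sA\subseteq\sN$ and $\sD\subseteq\sG$. Let $\sA_k\subseteq\sG$ be the projection of $\sA$ on the $k$-th input, and put
\begin{equation}
r_k(\sA,\sD)=\dim(\sA_k+\sD)-\dim\sD .
\end{equation}
Let $\mathcal P$ be the set of $R$ for which some probability distribution on the configurations satisfies
\begin{equation}\label{poly}
R_\Sigma\leq\E\dim\sA,\qquad \sum_{k=1}^K\max\{R_k,\ \E\,r_k(\sA,\sD)\}+\E\dim\sD\leq m.
\end{equation}
There are finitely many configurations, so $\mathcal P$ is a polytope.

\begin{theorem}\label{T4}
For every linear adder MAC-WT with noiseless feedback, $\mathcal C_s\subseteq\mathcal P$. If $(Y,Z)$ determines $X$, then $\mathcal C_s=\mathcal P$, and every point of $\mathcal P$ is approached by codes with zero error and perfect secrecy.
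\end{theorem}
\begin{IEEEproof}
In a channel use with configuration $(\sA,\sD)$, transmitter $k$ sends a uniform element of $\sA_k+\sD$. The part in $\sD$ is dummy randomness, and the other $r_k$ symbols are ciphertext. The feedback then gives a key of $\dim\sA$ symbols. After subtracting its component of this key, each transmitter can publish its input without harming the key. This lets the receiver separate the ciphertexts. The converse shows that uniform distributions on subspaces are extremal. See Appendix \ref{appC}.
\end{IEEEproof}

\section{Examples}\label{secIII}

\subsection{An Erasure Eavesdropper}

For some channels the type constraints in Theorem \ref{T3} disappear.

\begin{theorem}\label{T5}
Suppose that $H(Y|X=x)=h$ for all $x$, as for every deterministic or additive-noise MAC. Let $Z$ be obtained by erasing $Y$ with probability $e$, independently of everything else. Then
\begin{equation}
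\mathcal C_s=\bigcup_{\rho\in\mathcal F}\{R:\ R\leq\rho,\ R_\Sigma\leq e(\rho_\Sigma+h)\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
A tight pair has $\rho\in\mathcal F$ and $H(Y|Z,V)=eH(Y|V)=e(\rho_\Sigma+h)$. Since $\mathcal F$ is compact, Theorem \ref{T2} gives one inclusion. Conversely, let $\rho\in\mathcal F$, and apply Lemma \ref{L1} of Appendix \ref{appB} to a sequence of ordinary codes achieving $\rho$. As in (\ref{b2}), this gives tight pairs $(\pi',\rho')$ with $\rho'\geq\rho-o(1)$. Theorem \ref{T3} then gives the other inclusion.
\end{IEEEproof}

In particular, for every deterministic MAC the secrecy sum capacity is exactly $e$ times the feedback sum capacity.

\subsection{Decode-and-Forward Can Lose an Unbounded Factor}

Without secrecy, the rate of either of two users is at most its best single-user capacity with the other input held fixed. That rate is achievable without feedback. So no feedback code has more than twice the sum rate of the best DF code. No such bound holds under secrecy.

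\begin{theorem}\label{T6}
For every $n\geq8$ there is a deterministic, physically degraded two-user MAC-WT whose secrecy sum capacity with noiseless feedback lies in $[n-\log n,\,n]$, while every pair in (\ref{hyb}) has $R_1+R_2\leq6\log n+4$.
\end{theorem}
\begin{IEEEproof}
\emph{The channel.} There is a coloring $c:\mathbb F_2^n\times\mathbb F_2^n\to\{1,\dots,n\}$ in which each color has density at most $2/n$ on every product set whose two sides have at least $t=n^3$ elements. By averaging, it suffices to consider sides of size exactly $t$. By the Chernoff and union bounds, a uniformly random coloring fails with probability at most $n2^{2nt}\exp(-t^2/(3n))<1$.

The inputs are $X_1=(A_1,B_1,J)$ and $X_2=(A_2,B_2)$, where $A_k,B_k\in\mathbb F_2^n$ and $J$ is a color. The outputs are
\begin{equation}
Y=(c(A_1,A_2),J,B_1,B_2),\qquad
Z=\begin{cases}(c(A_1,A_2),J,B_1+B_2),&c(B_1,B_2)=J,\\ Y,&\text{otherwise}.\end{cases}
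\end{equation}
Call the first case a \emph{match}. The eavesdropper can tell which case occurred.

\emph{The capacity.} Either of $B_1,B_2$ determines $Y$ given $Z$. So $H(Y|Z)\leq n$, and Theorem \ref{T2} gives the upper bound. For the lower bound, let transmitter $k$ draw a fresh uniform $A_k$ at each time and resend it as $B_k$ at the next time. Transmitter 1 takes as $J$ the color that was just fed back. Every time $i\geq2$ is then a match, and
\[
H(Y_i|Y^{i-1},Z_i)=H(A_1,A_2\,|\,c(A_1,A_2),A_1+A_2)\geq n-\log n .
\]
Applied to $\ell$ steps of this strategy, Lemma \ref{L1} gives a tight pair with $\rho_\Sigma=H(Y|V)\geq H(Y|Z,V)\geq(1-1/\ell)(n-\log n)$. Now use Theorem \ref{T3} and let $\ell\to\infty$.

\emph{The hybrid bound.} Since $X_1\to U\to X_2$, we have $I_1+I_2=I(X;Y|U)+I(X_1;X_2|Y,U)$. Here $Y$ is a function of $X$ and $Z$ is a function of $Y$, so (\ref{hyb}) implies
\begin{equation}\label{hb}
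R_1+R_2\leq I_1+I_2-H(Z|U)=H(Y|Z,U)+I(X_1;X_2|Y,U).
\end{equation}
The inputs are independent given $(U,J,B_1,B_2)$, and $Y$ adds only one color to these variables. Hence $I(X_1;X_2|Y,U)\leq\log n$.

It remains to bound $H(Y|Z)$ for independent inputs. Define
\[
L_1=\min\{\lfloor-\log P(B_1|J)\rfloor,2n\},\qquad L_2=\min\{\lfloor-\log P(B_2)\rfloor,2n\}.
\]
Since $J$ is part of $Z$, we have $H(Y|Z)\leq2\log(2n+1)+H(Y|Z,J,L_1,L_2)$. Each event $L_k=2n$ has probability at most $2^{-n}$, so these two events contribute at most $2n2^{-n}\leq1$ to the last term.

Given any other value of $(J,L_1,L_2)$, the variables $B_1$ and $B_2$ are independent, and each has probabilities at most twice the uniform value on its support. If one support has fewer than $n^3$ elements, the conditional entropy of $Y$ given $Z$ is at most $3\log n$. Otherwise a match has probability at most $8/n$, and this entropy is at most $8\leq3\log n$. Thus $H(Y|Z)\leq5\log n+4$. Applying this for each value of $U$ in (\ref{hb}) completes the proof.
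\end{IEEEproof}

\subsection{A Binary Channel Whose Eavesdropper Sees All Differences}

\begin{theorem}\label{T7}
Let $K\geq3$ be odd. Over $\mathbb F_2$, let $Y=\sum_kX_k$ and $Z=(X_1+X_K,\dots,X_{K-1}+X_K)$. Without feedback the secrecy capacity region is $\{0\}$. With noiseless feedback it is
\begin{equation}
\mathcal C_s=\{R:\ 2R_\Sigma-\min_kR_k\leq1\},
\end{equation}
and the secrecy sum capacity is $K/(2K-1)$.
\end{theorem}
\begin{IEEEproof}
Consider a code without feedback, and fix $j\neq k$. The eavesdropper knows $\sum_{l\neq j}X_l^N$, since this sum has an even number of terms. Adding an independent copy of $X_j^N$ gives a sequence with the same joint distribution with $W_k$ as $Y^N$. So the eavesdropper decodes each message as reliably as the receiver does.

With feedback, $\sN$ is spanned by the all-ones vector, whose coordinates sum to $1$. Hence $(Y,Z)$ determines $X$, and Theorem \ref{T4} applies. The configuration $(0,\sG)$ is useless. Let $a$ and $b$ be the probabilities of $(\sN,0)$ and $(\sN,\sG)$. Then (\ref{poly}) reads
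\[
R_\Sigma\leq a+b,\qquad \sum_k\max\{R_k,a\}+b\leq1 .
\]
The sum over $k$ is at least $R_\Sigma-\min_kR_k+a$, which proves necessity. For sufficiency take $a=\min_kR_k$ and $b=R_\Sigma-a$. Equal rates maximize $R_\Sigma$.
\end{IEEEproof}

For $K=3$ the scheme uses five slots per round. In the first, the users send one ciphertext bit each, and the output $Y$ is a key bit. In the next two, users 1 and 2 take turns sending their ciphertext bit plus $Y$. The eavesdropper already knows these two bits, but they let the receiver recover all three ciphertext bits. In the last two, everyone sends random bits, which gives two more key bits. The three key bits encrypt the next round, so the sum rate is $3/5$. The Sato-type bound for this channel is $1$.

\section{Conclusions}\label{secIV}

For a physically degraded eavesdropper, the secrecy capacity region with noiseless feedback is determined by the ordinary type-constrained feedback capacity regions through (\ref{sep}). Harvesting keys from an ordinary code is then optimal, but restricting that code to DF can cost an unbounded factor. For linear adder channels in which $(Y,Z)$ determines $X$, the region is the polytope (\ref{poly}). We have not determined the region for general non-degraded channels, or for the remaining linear ones.

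\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{T1}}\label{appA}

Fix ordinary codes and labels which show that $\rho\in\mathcal F(\pi)$, and put
\[
\kappa=\rho_\Sigma-I(X;Z|V)+H(Y|X,Z)=\rho_\Sigma+H(Y,Z|X)-H(Z|V).
\]
We may assume $\kappa>0$. It suffices to treat $R\leq(1-\delta)\rho$ with $R_\Sigma\leq\kappa-3\delta$, for small $\delta>0$. Let $\ell_k=\lfloor NR_k\rfloor$ and $\ell=\sum_k\ell_k$. For large $N$ we have $\ell_k\leq n_k$.

\emph{Generation of the key:} Choose a strictly positive conditional distribution $q(z|v)$ with $\E[-\log q(Z|V)]\leq H(Z|V)+\delta$, and let $q^N(z^N)=\prod_iq(z_i|v_i)$. Run the ordinary code with a uniform message tuple $M$. Then
\[
P(m,y^N,z^N)=2^{-\sum_kn_k}\prod_iP_{YZ|X}(y_i,z_i|x(i)),
\]
where $x(i)$ is determined by $(m,y^{i-1})$. The variables
\[
\xi_i=\log\frac{q(Z_i|v_i)}{P_{YZ|X}(Y_i,Z_i|X(i))}
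\]
are almost surely bounded by a constant. The mean of $\xi_i$ given $(M,Y^{i-1},Z^{i-1})$ is a fixed function of $(v_i,X(i))$. By the martingale law of large numbers and the convergence of the type, $N^{-1}\sum_i\xi_i$ converges in probability to a limit that is at least $H(Y,Z|X)-H(Z|V)-\delta$.

Let $\mathcal G$ be the event that $M$ is decoded correctly and $P(M,Y^N,Z^N)\leq2^{-N(\kappa-2\delta)}q^N(Z^N)$. We have shown that $\Pr\{\mathcal G\}\to1$. For each $y^N$, only one message tuple is decoded correctly. Therefore
\begin{equation}\label{a1}
P'(y^N,z^N):=\Pr\{Y^N=y^N,Z^N=z^N,\mathcal G\}\leq2^{-N(\kappa-2\delta)}q^N(z^N).
\end{equation}
Let $g:\mathcal Y^N\to\{0,1\}^\ell$ be a uniformly random map. Bounding each absolute first moment by a standard deviation, and then using (\ref{a1}) and the Cauchy--Schwarz inequality, we get
\begin{align*}
\E\sum_{s,z^N}\Big|\sum_{y^N}P'(y^N,z^N)\big(1\{g(y^N)=s\}-2^{-\ell}\big)\Big|
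&\leq2^{\ell/2}\sum_{z^N}\Big(\sum_{y^N}P'(y^N,z^N)^2\Big)^{1/2}\\
&\leq2^{-N\delta/2}\sum_{z^N}\big(q^N(z^N)P(z^N)\big)^{1/2}\leq2^{-N\delta/2}.
\end{align*}
So there is a fixed $g$ with
\begin{equation}\label{a2}
\|P_{Z^N,g(Y^N)}-P_{Z^N}\times\mathrm{Unif}\|\leq\epsilon_N,\qquad\epsilon_N\to0 .
\end{equation}

\emph{Encoding and decoding:} Use the ordinary code in $B$ consecutive blocks, with outputs $\tilde Y_b$ and $\tilde Z_b$ in block $b$. Every legitimate terminal computes $\Theta_b=g(\tilde Y_b)$ and splits it into pieces $\Theta_{k,b}$ of $\ell_k$ bits. In block 1, each $M_k$ consists of private random bits. In block $b\geq2$, it consists of $W_{k,b}\oplus\Theta_{k,b-1}$ followed by $n_k-\ell_k$ fresh private random bits. Here $W_{k,b}$ is the next $\ell_k$-bit piece of $W_k$. The receiver decodes each block and removes the key.

\emph{Secrecy and error analysis:} Fix $W=w$. We claim that the distribution of $(\tilde Z_1,\dots,\tilde Z_b,\Theta_b)$ is within $b\epsilon_N$ of $P_{Z^N}^{\otimes b}\times\mathrm{Unif}$. For $b=1$ this is (\ref{a2}). Block $b+1$ depends on the past only through $\Theta_b$. If $\Theta_b$ were uniform and independent of $\tilde Z_1,\dots,\tilde Z_b$, the same would hold for the tuple $M$ of block $b+1$, and (\ref{a2}) would apply to that block. The claim follows by data processing and the triangle inequality.

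Thus the eavesdropper's whole observation is within $B\epsilon_N$ of a distribution that does not depend on $w$. In every block, $M$ is within $B\epsilon_N$ of uniform. So the error probability is at most $B(P_e+B\epsilon_N)$, where $P_e$ is that of the ordinary code. Letting $B\to\infty$ slowly enough with $N$ proves the theorem.

\section{Proof of Theorem \ref{T2}}\label{appB}

A \emph{strategy} of length $n$ for transmitter $k$ is a list of maps $\mathcal Y^{i-1}\to\mathcal X_k$, $1\leq i\leq n$. There are finitely many such strategies.

\begin{lemma}[Sorting lemma]\label{L1}
Run independent random strategies $T_1,\dots,T_K$ of length $n$ on the main channel. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\pi$ be the distribution of $V=(\tau,Y^{\tau-1})$ and $X=X(\tau)$, and let
\[
\rho_k=\tfrac1nI(T_k;Y^n|T_1,\dots,T_{k-1}).
\]
Then $(\pi,\rho)$ is a tight pair.
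\end{lemma}
\begin{IEEEproof}
By the chain rule and memorylessness,
\[
n\rho_\Sigma=I(T_1,\dots,T_K;Y^n)=\sum_i\big[H(Y_i|Y^{i-1})-H(Y_i|X(i))\big]=nI(X;Y|V).
\]
It remains to show that $\rho\in\mathcal F(\pi)$.

\emph{The outer code.} Regard $(T_1,\dots,T_K)\mapsto Y^n$ as one use of a memoryless MAC without feedback. The vector $n\rho$ is a successive-decoding corner point for the given input distributions. Use this MAC $L$ times, with codewords drawn i.i.d.\ from those distributions, and call the $L$ uses \emph{copies}. By the MAC coding theorem \cite[Ch.~4]{EK}, the rates can tend to $n\rho$ as $L\to\infty$ while the error probability, averaged over codebooks, vanishes.

Averaged over codebooks, the $L$ realizations of $(T_1,\dots,T_K,Y^n)$ are i.i.d. So we can fix codebooks and numbers $\delta_L\to0$ such that the following event $\mathcal G$ has probability tending to one: decoding is correct, and the empirical distribution of these realizations is within $\delta_L$ of the true distribution in total variation.

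\emph{The sorted schedule.} Execute the copies in $n$ rounds, so that round $i$ performs step $i$ of every copy. For each $h\in\mathcal Y^{i-1}$, round $i$ contains a stretch of
\[
\big\lceil L(\Pr\{Y^{i-1}=h\}+\delta_L)\big\rceil
\]
channel uses, all labeled $(i,h)$. The stretches come in a fixed order, so the label sequence is nonrandom. The total length is $nL(1+o(1))$.

At the start of round $i$, all transmitters and the receiver know the output history of every copy. The copies with history $h$ occupy the stretch $(i,h)$, in increasing order of their indices. Spare channel uses carry a fixed input, and their outputs are ignored. If some stretch is too short, all remaining inputs are fixed and an error is declared.

The channel is memoryless, so the output of a step has the same conditional distribution wherever the step is placed. The sorted and unsorted executions can therefore be coupled so that the copies evolve identically until a stretch is too short. On $\mathcal G$ this never happens, and the receiver decodes correctly. Also on $\mathcal G$, the number of channel uses with label $(i,h)$ and input $x$ is
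\[
L\Pr\{Y^{i-1}=h,\,X(i)=x\}+o(L)=nL\,\pi((i,h),x)+o(L).
\]
Hence $\rho\in\mathcal F(\pi)$.
\end{IEEEproof}

Now take a sequence of codes achieving $R$. Fano's inequality gives $(1-P_e)H(W)\leq N\log|\mathcal Y|+1$, and hence $H(W|Y^N)=o(N)$. Let $T_k$ be the strategy of length $N$ determined by $(W_k,\Omega_k)$. These strategies are independent, so Lemma \ref{L1} gives a tight pair $(\pi,\rho)$ for each code. By independence and the Markov chain $W_k\to T_k\to Y^N$,
\begin{equation}\label{b2}
N\rho_k\geq I(T_k;Y^N)\geq I(W_k;Y^N)\geq NR_k-o(N).
\end{equation}
Moreover,
\begin{equation}\label{b3}
NR_\Sigma-o(N)\leq H(W|Z^N)-H(W|Y^N)\leq H(Y^N|Z^N),
\end{equation}
and $H(Y^N|Z^N)\leq\sum_iH(Y_i|Y^{i-1},Z_i)=NH(Y|Z,V)$. So $R$ satisfies (\ref{outer}) up to vanishing errors, and it lies in the stated closure.

\section{Proof of Theorem \ref{T4}}\label{appC}

Logarithms in this appendix have base $p$.

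\subsection{Converse}

\begin{lemma}\label{L2}
Let $(U_k,X_k)$, $1\leq k\leq K$, be independent pairs, with $U_k$ finite-valued and $X_k\in\sG$. Let $U=(U_1,\dots,U_K)$, and let $Y,Z$ be given by (\ref{lin}). For all $\gamma,\alpha_k,\beta\geq0$,
\begin{equation}\label{ext}
\gamma H(X|Z)-\sum_k\alpha_kI(U_k;X_k)-\beta H(Y|U)
\leq\max_{\sA,\sD}\Big[\gamma\dim\sA-\sum_k\alpha_kr_k(\sA,\sD)-\beta\dim\sD\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Psi(U,X)$ be the left side, and let $\Psi^*$ be its supremum.

\emph{The supremum is attained.} Fix all pairs except the $k$-th. Then $\Psi$ is a function of $P_{X_k}$ plus the average, over $u$, of a function of $P_{X_k|U_k=u}$. By Carath\'eodory's theorem, $U_k$ can be reduced to $|\sG|+1$ values without changing $\Psi$. Doing this for each $k$ in turn leaves a continuous function on a compact set.

\emph{Sums of maximizers are maximizers.} Let $(U,X)$ and $(U',X')$ be independent maximizers. Put $X^+=X+X'$ and $U_k^+=(U_k,U_k')$. By linearity, the outputs for $X^+$ are $Y^+=Y+Y'$ and $Z^+=Z+Z'$. The chain rule gives
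\begin{align*}
H(X|Z)+H(X'|Z')&=H(X^+,X'|Z^+,Z')\leq H(X^+|Z^+)+H(X'|Z',X^+),\\
I(U_k;X_k)+I(U_k';X_k')&=I(U_k^+;X_k^+)+I(U_k^+;X_k'|X^+),\\
H(Y|U)+H(Y'|U')&=H(Y^+,Y'|U^+)\geq H(Y^+|U^+)+H(Y'|U^+,X^+).
\end{align*}
In the second line, conditioning on $X^+$ is the same as conditioning on $X_k^+$, by independence across $k$. Given $X^+=x$, the pairs $(U_k^+,X_k')$ are still independent across $k$. So the last terms of the three lines combine to an average of values of $\Psi$, which is at most $\Psi^*$. Hence $2\Psi^*\leq\Psi(U^+,X^+)+\Psi^*$, and $(U^+,X^+)$ is a maximizer.

\emph{The limit.} By induction, the sum of $\ell$ independent copies of a maximizer is a maximizer. Let $\sS_k$ be the span of the differences of points in the support of $X_k$. Let $\sD_k\subseteq\sS_k$ be the span of the differences of points that lie in the support of the same conditional distribution $P_{X_k|U_k=u}$, with $P(u)>0$. Since $p$ is prime, these spans are also the subgroups generated by the differences.

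Given the $\ell$ copies of $U_k$, the sum of the copies of $X_k$ lies in one coset of $\sD_k$. If a character of $\sG$ is nontrivial on $\sD_k$, then its Fourier coefficient has modulus less than one under some $P_{X_k|U_k=u}$. That value $u$ almost surely occurs infinitely often. So the conditional distribution of the sum almost surely approaches the uniform distribution on its coset. In the same way, the unconditional distribution approaches the uniform distribution on a coset of $\sS_k$.

Let $\sA=\sN\cap\prod_k\sS_k$ and $\sD=\sum_k\sD_k$. Entropy is bounded, continuous and translation invariant, so letting $\ell\to\infty$ gives
\[
\Psi^*=\gamma\dim\sA-\sum_k\alpha_k(\dim\sS_k-\dim\sD_k)-\beta\dim\sD .
\]
Finally, $\sA_k\subseteq\sS_k$ and $\sD_k\subseteq\sS_k\cap\sD$, so $r_k(\sA,\sD)\leq\dim\sS_k-\dim\sD_k$. This proves (\ref{ext}).
\end{IEEEproof}

Take a sequence of codes achieving $R$, and for each code define
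\[
\bar a=\frac1N\sum_iH(X(i)|Z_i,X^{i-1}),\quad
\bar r_k=\frac1N\sum_iI(W_k;X_{k,i}|X^{i-1}),\quad
\bar d=\frac1N\sum_iH(Y_i|W,X^{i-1}).
\]
The past inputs determine the past feedback. So the event $X^{i-1}=x^{i-1}$ is an intersection of $K$ events, the $k$-th of which depends only on $(W_k,\Omega_k)$. Given this event, the pairs $(W_k,X_{k,i})$ are therefore independent. Applying Lemma \ref{L2} and averaging shows that $\gamma\bar a-\sum_k\alpha_k\bar r_k-\beta\bar d$ is at most the right side of (\ref{ext}), for all nonnegative coefficients. By the separating hyperplane theorem, some distribution on the configurations satisfies
\begin{equation}\label{dom}
\E\dim\sA\geq\bar a,\qquad\E\,r_k(\sA,\sD)\leq\bar r_k\ \text{ for all }k,\qquad\E\dim\sD\leq\bar d .
\end{equation}
On the other hand, the chain rule, Fano's inequality and (\ref{b3}) give
\begin{align*}
N\bar a&\geq H(X^N|Z^N)\geq H(Y^N|Z^N)\geq NR_\Sigma-o(N),\\
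N\bar r_k&\leq I(W_k;X^N)\leq H(W_k),\\
N\bar d&\leq H(Y^N|W)\leq Nm-\sum_kH(W_k)+o(N).
\end{align*}
Together with (\ref{dom}) and $H(W_k)\geq NR_k-o(N)$, these imply (\ref{poly}) up to vanishing errors. The set of distributions on the configurations is compact, so $R\in\mathcal P$.

\subsection{Achievability}

Assume that $(Y,Z)$ determines $X$. Equivalently, the map $x\mapsto\sum_kx_k$ is injective on $\sN$. The pairs of a distribution and a vector $R$ that satisfy (\ref{poly}) form a rational polytope, so we may assume that both are rational. Put $\rho_k=\max\{R_k,\E\,r_k\}$. Choose a block length $n$ that makes all the counts below integers, and assign configurations to the $n$ slots of a block in the prescribed proportions. A \emph{symbol} is an element of $\mathbb F_p$.

\emph{Construction for one slot:} For a slot with configuration $(\sA,\sD)$, put $\sS_k=\sA_k+\sD$ and $\sS=\sum_k\sS_k$. Fix the following.
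\begin{itemize}
\item A decomposition $\sS_k=\sS_k'\oplus\sD$, and a basis of $\sS_k'$. This basis has $r_k$ vectors.
\item A subset of all these basis vectors whose images form a basis of $\sS/\sD$. Call these $\dim\sS-\dim\sD$ vectors \emph{marked}.
\item A complement of $\sS$ in $\sG$, with a basis. Its $m-\dim\sS$ coordinates are called \emph{public positions}.
\item A linear map $\Lambda:\sG\to\sA$ with $\Lambda(\sum_ka_k)=a$ for all $a\in\sA$. It exists by injectivity.
\end{itemize}
Transmitter $k$ sends a fresh part $\bar X_k\in\sS_k$ plus a public part. The $r_k$ coordinates of $\bar X_k$ in $\sS_k'$ are ciphertext symbols, and its component in $\sD$ is private and uniform. Each public position is allotted to at most one transmitter. From $Y$, every legitimate terminal recovers the public symbols and $\bar Y=\sum_k\bar X_k$. Define
\begin{equation}
\theta=\Lambda(\bar Y)\in\sA,\qquad E=\bar X-\theta .
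\end{equation}
Every legitimate terminal knows $\theta$, and transmitter $k$ knows $E_k=\bar X_k-\theta_k\in\sS_k$.

Suppose the ciphertext symbols are jointly uniform. Then $\bar X$ is uniform on $\prod_k\sS_k$, which contains $\sA$. Adding $a\in\sA$ to $\bar X$ adds $a$ to $\theta$ and leaves $E$ unchanged. Hence
\begin{equation}\label{ind}
\theta\text{ is uniform on }\sA\text{ and independent of }E.
\end{equation}

\emph{Encoding scheme:} Use $B+1$ blocks. The values of $\theta$ in block $b$ form a key $\Theta_b$ of $n\E\dim\sA\geq nR_\Sigma$ symbols. In each block $b\leq B$, transmitter $k$ has $n\rho_k$ ciphertext symbols. For $b=1$ they are all private and uniform. For $b\geq2$, it adds $nR_k$ message symbols to its own share of $\Theta_{b-1}$, and pads the result with private uniform symbols. The shares of different transmitters are disjoint.

Of these ciphertext symbols, $n\E\,r_k$ go into the fresh parts of block $b$. In block $b+1$, transmitter $k$ sends two lists in public positions: its remaining ciphertext symbols, and the unmarked $\sS_k'$-coordinates of $E_k$ for every slot of block $b$. The total number of these symbols is
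\[
n\sum_k(\rho_k-\E\,r_k)+n\E\Big[\sum_kr_k-\dim\sS+\dim\sD\Big]
=n(\rho_\Sigma+\E\dim\sD-\E\dim\sS).
\]
By (\ref{poly}), this is at most $n(m-\E\dim\sS)$, which is the number of public positions. Unused positions carry zero, and so do the fresh parts of block $B+1$.

\emph{Decoding scheme:} The receiver knows $\theta$, so the unmarked coordinates of $E_k$ give it those of $\bar X_k$. It then obtains the marked coordinates from $\bar Y$ modulo $\sD$. It thus recovers all the ciphertext and subtracts the key. No error can occur.

\emph{Secrecy analysis:} Let $\Pi_b$ consist of the vectors $E$ of block $b$ and the ciphertext symbols of block $b$ that were left out of the fresh parts. Since $\theta\in\sN$, we have $\Phi\bar X=\Phi E$. All public parts are functions of $\Pi_1,\dots,\Pi_B$. Hence the eavesdropper's whole observation is also a function of $\Pi_1,\dots,\Pi_B$.

Fix $W=w$. We show by induction that $\Pi_1,\dots,\Pi_b,\Theta_b$ are independent, that $\Theta_b$ is uniform, and that each $\Pi_j$ has the distribution of $\Pi_1$. For $b=1$ this follows from (\ref{ind}). If it holds for $b-1$, then the ciphertext of block $b$ is uniform and independent of $\Pi_1,\dots,\Pi_{b-1}$, and (\ref{ind}) applies again. The distribution of $\Pi_1$ does not depend on $w$, so the secrecy is perfect.

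The rate vector is $\frac{B-1}{B+1}R$. Letting $B\to\infty$ completes the proof.

\end{document}
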